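# Regulators can exponentially assist the spectral-norm estimation of gene expression graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

It has been proposed that measurements of regulators can assist the estimation of a network that involves gene expressions only. We determine how large this assistance can be under spectral-norm loss. Suppose that $p$ gene expressions and $q$ regulators are jointly Gaussian, that their joint precision matrix has degree at most $d$ and eigenvalues in $[1-r,1+r]$, and that $q$ lies between $p\log p$ and a fixed power of $p$. Given $n_1$ subjects with expressions only and $n_2$ subjects with all regulators as well, the minimax error for the marginal precision matrix of the genes is of order
$$(1+n_1/p+n_2/\log p)^{-1/2}.$$
This holds for every fixed $r\in(0,1)$ when $d$ is a large enough constant, and for every $d\ge17$ when $r$ is close enough to one. Measuring the regulators then lowers the required sample size from order $p$ to order $\log p$. The cause is that a sparse, well-conditioned network of regulators can imitate a factor that acts on every gene, while leaving almost no local trace in the expressions. The exponential gap is absent when $r<2\sqrt{d-1}/d$, so it opens at $r=d^{-1/2+o(1)}$. A sufficiently large random fraction of the regulators already gives a polylogarithmic sample size.

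**KEYWORDS** assisted estimation, expander graphs, graphical models, latent variables, minimax rate

## 1 | INTRODUCTION

Gene networks summarize how expressions depend on one another, and they are also inputs to regression, classification and principal component analysis. Under a Gaussian graphical model (GGM), the network is a precision matrix. For these downstream uses the natural loss is the spectral norm, which controls the error in every linear combination of genes.

When all variables are observed, estimation under this loss is well understood. A well-conditioned precision matrix of bounded degree can be estimated at the optimal rate $\sqrt{\log p/n}$ (Cai et al., 2011, 2016). Logarithmic sample sizes are also known for graph recovery without a condition number bound (Misra et al., 2020).

Expressions are driven by regulators, such as methylation and microRNAs, which a study may or may not measure. Conditional GGMs adjust for the measured ones (Yin & Li, 2011; Yuan & Zhang, 2014). Yi et al. (2021) distinguish the gene-expression-only model (GeO-GGM) from the gene-expression-regulator model (GeR-GGM), and propose that each can assist the estimation of the other. One direction of this proposal is surprising: the GeO-GGM is a function of the law of the expressions alone, so it is unclear why other measurements should matter much. Their simulations show an improvement. Their error bound for the GeO-GGM, however, has the rate that one obtains after discarding the regulators.

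Existing work on unmeasured variables suggests that hubs are the difficulty. Chandrasekaran et al. (2012) allow a few hidden variables that each act on many genes, and use a sample size of order $p$; see also Wang et al. (2021). A single such factor of bounded strength forces this order (Cai et al., 2015; Onatski et al., 2013). For latent trees and certain locally tree-like models, on the other hand, logarithmic sample sizes suffice under suitable conditions (Anandkumar & Valluvan, 2013; Choi et al., 2011). To our knowledge, no previous result decides whether the marginal of a general well-conditioned GGM of bounded degree can be estimated in spectral norm from $o(p)$ observations.

We show that it cannot, and that measuring the regulators removes the obstacle. The contributions are as follows.

First, we construct well-conditioned networks of bounded degree whose marginals are, up to a negligible error, one-factor models. Second, when the constant bounds on degree and condition number are not too small and there are enough regulators, we obtain the minimax rate for the two-sample design of Yi et al. (2021), for all sample sizes. One fully profiled subject is worth about $p/\log p$ expression-only subjects. Third, we locate the onset of the exponential gap up to a factor $d^{o(1)}$, and give a sufficient condition under which incomplete profiling retains the gain.

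Sparsity is imposed here on the joint network of genes and regulators. We do not assume that the GeO-GGM is itself exactly sparse.

## 2 | METHODS

### 2.1 | Strategy

Let $Y\in\mathbb R^p$ denote the expressions and $X\in\mathbb R^q$ the regulators, with $(Y,X)\sim N(0,\Sigma)$ and $\Omega=\Sigma^{-1}$. The GeR network is $\Omega_{YY}$. Our target is the GeO network
$$\widetilde\Omega=(\Sigma_{YY})^{-1}=\Omega_{YY}-\Omega_{YX}\Omega_{XX}^{-1}\Omega_{XY}.\tag{1}$$

If $\Omega$ is sparse and well conditioned, then $\Omega_{XX}^{-1}$ is close to a low-degree polynomial in $\Omega_{XX}$ (Demko et al., 1984). Hence $\widetilde\Omega$ is close in spectral norm to a sparse matrix, and one might expect $\log p$ observations of $Y$ to suffice.

The flaw in this reasoning is that the entries of a matrix need not reveal which sparse matrix is close to it. Let $J$ be the all-ones matrix. The entries of $J/p$ vanish as $p$ grows, although its norm is one. Yet it is close to the normalized adjacency matrix of any good expander graph. We arrange the regulators so that their local contributions to (1) cancel and only a multiple of $J/p$ remains. After unknown sign changes of the genes, this term is invisible to $o(p)$ observations of $Y$. Once $X$ is observed, it can be computed from the sparse joint network.

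#### 2.1.1 | Remarks

Norm limits of sparse matrices whose entries vanish at infinity are called ghost operators in coarse geometry. The averaging projection on a sequence of expanders is the standard example (Higson et al., 2002; Roe & Willett, 2014). We borrow this idea. The additional task is to realize such a matrix, to arbitrary accuracy, as a Gaussian marginal, while the degree, the condition number and the signal strength stay fixed.

Our first construction uses the classical difference between invertible and noninvertible moving averages (Brockwell & Davis, 1991). The second uses block Lanczos reduction (Golub & Meurant, 2010). In the lower bound, the logarithmic factor comes from unknown edge positions, as in Cai and Zhou (2012). The associated cycle calculation is familiar from database alignment (Zeynep K & Nazer, 2022).

We use the following theorem of Friedman (2008); see also Bordenave (2020).

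> For fixed $a\ge3$ and $\epsilon>0$, and every sufficiently large even number of vertices, there is an $a$-regular graph whose adjacency eigenvalues, apart from the largest, have absolute value at most $2\sqrt{a-1}+\epsilon$.

### 2.2 | Assisted estimation

Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. The degree of a variable is the number of nonzero off-diagonal entries in its row of $\Omega$. For $d\ge3$ and $0<r<1$, define
$$\mathcal G(d,r)=\{\Omega=\Omega^\top\in\mathbb R^{(p+q)\times(p+q)}:\ \text{all degrees are at most }d,\ \|\Omega-I\|\le r\}.$$
Up to a common scale, the last restriction says that the condition number is at most $(1+r)/(1-r)$.

The data are two independent samples: $D_1$ contains $n_1$ copies of $Y$, and $D_2$ contains $n_2$ copies of $(Y,X)$. The minimax risk is
$$\mathcal R(n_1,n_2)=\inf_{\widehat\Lambda}\ \sup_{\Omega\in\mathcal G(d,r)}E\|\widehat\Lambda(D_1,D_2)-\widetilde\Omega\|.$$

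Let $S_1$ and $S_2$ be the sample second-moment matrices. We consider two estimates.

* The *unassisted estimate* minimizes $\|\Lambda^{-1}-S_1\|$ over symmetric $\Lambda$ with $\|\Lambda-I\|\le r$.
* The *assisted estimate* applies (1) to a minimizer $\widehat\Omega$ of $\|\Omega^{-1}-S_2\|_{\max}$ over $\mathcal G(d,r)$.

The *combined estimate* is $I$, the unassisted estimate or the assisted estimate, according to whether $1$, $n_1/p$ or $n_2/\log p$ is largest.

### 2.3 | A small example

Let $p$ be large and even. Since $3-2\sqrt2>1/6$, there is a connected 3-regular graph on $p$ vertices whose nonzero Laplacian eigenvalues are at least $1/6$. Let $\Delta$ be 12 times its Laplacian. The constant vector has eigenvalue zero, and all other eigenvalues lie in $[2,72]$.

Take $L$ layers of regulators $X_1,\ldots,X_L\in\mathbb R^p$. Let the joint density be proportional to $e^{-Q/2}$, where
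$$Q=\|Y\|^2+\tfrac12\Big(\|Y+\Delta X_1\|^2+\sum_{k=1}^{L-1}\|X_k+\Delta X_{k+1}\|^2+\|X_L\|^2\Big).$$

*Degrees.* Each gene has four neighbors, all of them regulators. A regulator has at most nine neighbors in its own layer and four in each adjacent layer. Thus all degrees are at most 17, and the GeR network has no edges.

*Conditioning.* Diagonalize $\Delta$. At an eigenvalue $u$, the form becomes
$$y^2+\tfrac12\|ye_0+Fx\|^2,\qquad Fx=u\,(x,0)+(0,x)\in\mathbb R^{L+1},$$
where $x\in\mathbb R^L$ and $e_0$ is the first coordinate vector. Since $u=0$ or $2\le u\le72$, we have $\|x\|\le\|Fx\|\le73\|x\|$.

Rescale the regulators so that $F$ becomes $\delta F$ with $\delta=1/146$. This leaves the law of $Y$ unchanged. The form now lies between $(1+4\delta^{-2})^{-1}$ and $13/8$ times $y^2+\|x\|^2$. Hence $\|\Omega-I\|\le r_*$ for an absolute constant $r_*<1$, whatever the values of $p$ and $L$.

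*The marginal.* Integrating out $x$ amounts to minimizing the form over $x$. The orthogonal complement of the range of $F$ is spanned by $(1,-u,\ldots,(-u)^L)$. Therefore
$$\widetilde\Omega=I+\tfrac12\Big(\sum_{k=0}^L\Delta^{2k}\Big)^{-1}.$$
The last inverse equals one on the constant vector and is at most $4^{-L}$ on its orthogonal complement. It follows that
$$\Sigma_{YY}=I-\frac{J}{3p}+E,\qquad\|E\|\le4^{-L}.\tag{2}$$

Now take $L=\lceil\log_2p\rceil$ and multiply the genes by independent random signs $v_i$. Ignoring $E$, the likelihood ratio of $n$ observations of $Y$ against $N(0,I)$ has second moment
$$E\Big(1-\frac{\langle v,v'\rangle^2}{9p^2}\Big)^{-n/2}\le E\exp\Big(\frac{n\langle v,v'\rangle^2}{9p^2}\Big)\le\Big(1-\frac{2n}{9p}\Big)^{-1/2}$$
for $n\le p$, where $v'$ is an independent copy of $v$. The term $E$ contributes a Kullback–Leibler divergence of order at most $n/p^3$. So when $n=o(p)$, no test can distinguish these genes from independent ones, although $\|\widetilde\Omega-I\|=1/2$.

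### 2.4 | Statistical properties

Put $r_0=(1+r_*)/2$. For $\eta\in(0,1/2)$, the constant $d_0(\eta)$ is specified in Appendix A.1. The parameters $d$ and $r$ stay fixed as $p$ grows.

**Condition 1.** Either (a) $d\ge17$ and $r\ge r_0$, or (b) $d\ge d_0(\eta)$ and $r\ge d^{-1/2+\eta}$ for some $\eta\in(0,1/2)$.

**Condition 2.** $p\log p\le q\le p^{c_1}$ for a constant $c_1>1$.

The first result extends the example to networks whose condition number is close to one.

**Proposition 1.** *Under Condition 1, there are constants $r'<r$, $C$ and $\mu$, with $0<|\mu|\le1/3$, such that the following holds for all large $N$. There is a centered Gaussian vector $(Z,H)$, with $Z\in\mathbb R^{2N}$ and $\dim H\le CN\log N$, whose precision matrix $\Omega_0$ satisfies $\|\Omega_0-I\|\le r'$. All degrees are at most $d$, those of $Z$ are at most $d-1$, and*
$$\operatorname{Cov}(Z)=I+\mu\frac{J}{2N}+E,\qquad\|E\|\le N^{-2}.$$

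Our main result gives the value of each type of subject.

**Theorem 1.** *Under Conditions 1 and 2, there are constants $c,C>0$, depending only on $d$, $r$, $\eta$ and $c_1$, such that for all large $p$ and all $n_1,n_2\ge0$:*

*(I) the minimax risk satisfies*
$$\mathcal R(n_1,n_2)\ge c\Big(1+\frac{n_1}{p}+\frac{n_2}{\log p}\Big)^{-1/2};$$

*(II) uniformly over $\mathcal G(d,r)$, the combined estimate has risk at most*
$$C\Big(1+\frac{n_1}{p}+\frac{n_2}{\log p}\Big)^{-1/2}.$$

With $n_2=0$, this is the rate for a completely unstructured covariance matrix. Sparsity of the joint network then gives no improvement in order. With $n_1=0$, it is the rate for a fully observed sparse model. A fixed small error therefore requires order $p$ subjects without regulators and order $\log p$ subjects with them.

The next result shows that a restriction like Condition 1 is necessary, and covers incomplete profiling. Define $\rho\in(0,1)$ by $r=2\rho/(1+\rho^2)$. For $1<b<\rho^{-2}$, put
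$$\gamma(b)=\frac{\log\{1/(\rho\sqrt b)\}}{\log(\sqrt b/\rho)}\in(0,1).$$

**Theorem 2.** *(I) Suppose that $r<2\sqrt{d-1}/d$, or equivalently $(d-1)\rho^2<1$. For all $p\ge2$, all $q$ and $n_1\ge\log p$,*
$$\mathcal R(n_1,0)\le C(\log p/n_1)^{\gamma(d-1)/2},$$
*where $C$ depends only on $d$ and $r$.*

*(II) Let $d$ and $r$ be arbitrary. After $\Omega\in\mathcal G(d,r)$ is fixed, include each regulator in a panel $M$ independently with probability $\alpha$. Observe $n\ge\log(p+q)$ copies of $(Y,X_M)$. If*
$$\max\{1,(d-1)(1-\alpha)\}<b<\rho^{-2},$$
*then there is an estimate that satisfies, with probability at least $1-2/(p+q)$ over the panel and the data,*
$$\|\widehat\Lambda-\widetilde\Omega\|\le C\log^2(p+q)\,\{\log(p+q)/n\}^{\gamma(b)/2},$$
*where $C$ depends only on $d$, $r$, $\alpha$ and $b$.*

Theorems 1 and 2(I) place the onset of the exponential gap between $2\sqrt{d-1}/d$ and $d^{-1/2+o(1)}$, as $d\to\infty$. Under Condition 2, Theorem 2(II) gives a polylogarithmic sample size whenever the unmeasured fraction is below $1/\{(d-1)\rho^2\}$. The proofs are in the Appendix.

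*Remarks.*

1. Under Condition 1(a), the models in the lower bound have diagonal $\Omega_{YY}$. They satisfy the hierarchy of Yi et al. (2021), which requires every GeR edge to be a GeO edge. Assuming this hierarchy therefore leaves the rate unchanged in that case.
2. With fewer regulators, the proof of Theorem 1(I) applies with $p$ replaced by $\min\{p,q/\log q\}$, provided this is large. The gap is thus still exponential when $q=p$.
3. The choice of loss matters. For all $d$ and $r$, expression-only data estimate $\widetilde\Omega$ consistently in $\|\cdot\|_{\max}$ once $n_1/\log p\to\infty$. The gap concerns the combined effect of many weak edges.
4. Suppose also that the absolute partial correlations in each row of the joint model sum to at most $w$. For $w<1$, a sufficient condition for walk-summability (Malioutov et al., 2006), expression-only data give spectral-norm consistency once $n_1/\log p\to\infty$. For every $w>1$, there are $d$ and $r$ for which the rate of Theorem 1 holds on this subclass.

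### 2.5 | Computation

The unassisted estimate is obtained by truncating the eigenvalues of $S_1$ and inverting. We defined the assisted estimate by a minimum-distance rule to keep its analysis short. In practice, it can be replaced by the linear-programming estimate of Cai et al. (2011), applied to $(Y,X)$ and followed by (1). For fixed $d$ and $r$, that estimate attains the same rate with high probability. The lower bound applies to all estimates, whatever their cost. We make no computational claim for Theorem 2.

## 3 | DISCUSSION

Regulators can assist the estimation of an expression-only network by far more than a constant factor. Within the classes covered by Theorem 1, they decide whether uniformly accurate spectral-norm estimation is possible with far fewer subjects than genes. In this minimax sense, full profiling is the better use of a fixed budget unless it raises the cost per subject by a factor of order $p/\log p$.

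Proposition 1 also bears on interpretation. A low-rank term spread over all genes is commonly attributed to a batch effect or a master regulator. Essentially the same law can arise from a well-conditioned network in which every variable has a bounded number of neighbors.

These are worst-case results, and the constructions rely on exact cancellation. They do not say how large the gain is in a particular data set, and we report no numerical study. We have not determined the smallest degree at which the gap occurs or the exact threshold in $r$. It is also open whether every fixed measured fraction $\alpha>0$ gives a polylogarithmic sample size.

## REFERENCES

Anandkumar, A., & Valluvan, R. (2013). Learning loopy graphical models with latent variables: Efficient methods and guarantees. *Annals of Statistics*, 41, 401–435.

Bordenave, C. (2020). A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Annales Scientifiques de l'École Normale Supérieure*, 53, 1393–1439.

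Brockwell, P. J., & Davis, R. A. (1991). *Time series: Theory and methods* (2nd ed.). Springer.

Cai, T. T., Liu, W., & Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106, 594–607.

Cai, T. T., Liu, W., & Zhou, H. H. (2016). Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Annals of Statistics*, 44, 455–488.

Cai, T. T., Ma, Z., & Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, 161, 781–815.

Cai, T. T., & Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics*, 40, 2389–2420.

Chandrasekaran, V., Parrilo, P. A., & Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Annals of Statistics*, 40, 1935–1967.

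Choi, M. J., Tan, V. Y. F., Anandkumar, A., & Willsky, A. S. (2011). Learning latent tree graphical models. *Journal of Machine Learning Research*, 12, 1771–1812.

Demko, S., Moss, W. F., & Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 491–499.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society*, 195(910).

Golub, G. H., & Meurant, G. (2010). *Matrices, moments and quadrature with applications*. Princeton University Press.

Higson, N., Lafforgue, V., & Skandalis, G. (2002). Counterexamples to the Baum–Connes conjecture. *Geometric and Functional Analysis*, 12, 330–354.

Malioutov, D. M., Johnson, J. K., & Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7, 2031–2064.

Massart, P. (2007). *Concentration inequalities and model selection*. Springer.

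Misra, S., Vuffray, M., & Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *Conference on Learning Theory*. arXiv:1703.04886.

Onatski, A., Moreira, M. J., & Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics*, 41, 1204–1231.

Roe, J., & Willett, R. (2014). Ghostbusting and property A. *Journal of Functional Analysis*, 266, 1674–1684.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Wang, K., Franks, A., & Oh, S.-Y. (2021). Learning Gaussian graphical models with latent confounders. arXiv:2105.06600.

Yi, H., Zhang, Q., Sun, Y., & Ma, S. (2021). Assisted estimation of gene expression graphical models. *Genetic Epidemiology*. doi:10.1002/gepi.22377.

Yin, J., & Li, H. (2011). A sparse conditional Gaussian graphical model for analysis of genetical genomics data. *Annals of Applied Statistics*, 5, 2630–2650.

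Yuan, X.-T., & Zhang, T. (2014). Partial Gaussian graphical model estimation. *IEEE Transactions on Information Theory*, 60, 1673–1687.

Zeynep K, & Nazer, B. (2022). Detecting correlated Gaussian databases. *IEEE International Symposium on Information Theory*.

## APPENDIX

Constants $c$ and $C$ may change from line to line. They never depend on the dimensions or the sample sizes.

Every marginal precision matrix of a member of $\mathcal G(d,r)$ has eigenvalues in $[1-r,1+r]$. By the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, inversion and the map (1) are Lipschitz in spectral norm on such matrices.

### A.1 | Proof of Proposition 1

Under Condition 1(a), use Section 2.3 with $p=2N$ and $L=\lceil\log_2N\rceil$. Equation (2) gives the result with $\mu=-1/3$ and $r'=r_*$.

For Condition 1(b), we first construct a scalar function that is almost zero near $0$ and equals one at $1$.

**Lemma 1.** *Fix $m\ge2$ and let $z(x)=x^{m-1}(1-x)$. There are constants $C_m,x_m>0$ and a real polynomial $h$ of degree at most $m-2$ with the following property. For each $L\ge1$, there exist*

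* *a real symmetric matrix $K$ of order at most $mL$, with $\|K\|\le C_m$ and at most $3m$ nonzero entries per row, and*
* *a vector polynomial $c(x)=\sum_{j<m}c_jx^j$, with $\|c_j\|\le C_m$ and at most $m$ coordinates that are not identically zero,*

*such that*
$$f(x)=c(x)^\top\{I-z(x)K\}^{-1}c(x)-h(x)$$
*satisfies $f(1)=1$ and $|f(x)|\le C_m2^{-L}$ for $|x|\le x_m$.*

*Proof. Step 1: a contour on which $z$ is positive.* Let $\Gamma$ be the curve
$$y(t)=e^{it}\frac{\sin((m-1)t)}{\sin(mt)},\qquad|t|<\pi/m,$$
with $y(0)=(m-1)/m$. The addition formula for the sine gives
$$1-y(t)=e^{-i(m-1)t}\frac{\sin t}{\sin(mt)}.$$
Hence $z(y)$ is real and positive on $\Gamma$. Both ends of $\Gamma$ go to infinity along straight asymptotes. So $z\ge z_0$ on $\Gamma$ for some $z_0>0$, and $z(y)$ is of order $|y|^m$ there.

The curve is the boundary of
$$\mathcal D=\{se^{it}:|t|<\pi/m,\ s>|y(t)|\},$$
and we orient it accordingly. The closure of $\mathcal D$ meets the real line in $[(m-1)/m,\infty)$. In particular, $1\in\mathcal D$ and $0\notin\overline{\mathcal D}$.

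*Step 2: an exact identity.* Define $\omega$ on $\Gamma$, and the polynomial $k$, by
$$\omega(y)\,|dy|=-\frac{dy}{\pi i\,y^{m+1}},\qquad k(x,y)=\frac{z(y)-z(x)}{y-x}.$$
Work in the real Hilbert space $L^2(\Gamma,|dy|)$. Let $\mathcal K$ be multiplication by $1/z(y)$, so that $\|\mathcal K\|\le1/z_0$. For real $x$, and a measurable choice of square root, put
$$c(x)(y)=\frac{\operatorname{Re}\{\sqrt{\omega(y)}\,k(x,y)\}}{\sqrt{z(y)}}.$$
This is a polynomial of degree at most $m-1$ in $x$. Its coefficients $c_j$ belong to $L^2$, because $c_j(y)^2=O(|y|^{-3})$.

Use $(\operatorname{Re}a)^2=\frac12|a|^2+\frac12\operatorname{Re}(a^2)$. For real $x$ with $|z(x)|<z_0$,
$$\langle c(x),\{I-z(x)\mathcal K\}^{-1}c(x)\rangle=\frac12\int_\Gamma\frac{|\omega||k|^2+\operatorname{Re}(\omega k^2)}{z(y)-z(x)}\,|dy|.$$
Since $z(y)$ is real,
$$\frac{|k|^2}{z(y)-z(x)}=\frac{z(y)-z(x)}{(y-x)(\bar y-x)}.$$
For nonreal $y$, both $y$ and $\bar y$ are roots of the numerator as a polynomial in $x$. The ratio is therefore a polynomial in $x$ of degree $m-2$, with coefficients $O(|y|^{m-2})$. Also,
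$$\frac{k^2}{z(y)-z(x)}=\frac{z'(y)}{y-x}+\frac{k(x,y)-k(y,y)}{y-x},$$
and the last term is a polynomial of the same kind.

Integrating the two polynomial terms defines $h$. For the remaining term, apply Cauchy's formula on $\mathcal D$, which is valid because the integrand is $O(|y|^{-3})$ at infinity. This gives
$$\langle c(x),\{I-z(x)\mathcal K\}^{-1}c(x)\rangle-h(x)=-\frac{z'(x)}{x^{m+1}}\mathbf 1\{x\in\mathcal D\}.\tag{3}$$
The right side is zero near $x=0$. It equals one at $x=1$, since $z'(1)=-1$.

*Step 3: reduction to a sparse matrix.* Let $\mathcal H_j=\operatorname{span}\{\mathcal K^ic_l:0\le i<j,\ 0\le l<m\}$. Each space $\mathcal H_j\ominus\mathcal H_{j-1}$ has dimension at most $m$. The operator $\mathcal K$ is symmetric and maps $\mathcal H_j$ into $\mathcal H_{j+1}$. Its compression $K$ to $\mathcal H_L$ is therefore block tridiagonal in an adapted orthonormal basis, and all $c_l$ lie in the first block.

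We have $K^jc(x)=\mathcal K^jc(x)$ for $j<L$. Choose $x_m\le1/4$ so that $|z(x)|\le z_0/2$ for $|x|\le x_m$. For such $x$, comparing the two Neumann series shows that replacing $\mathcal K$ by $K$ changes (3) by at most $4\|c(x)\|^22^{-L}$. At $x=1$ there is no change, because $z(1)=0$. ∎

Now fix $m\ge2$ with $1/(2m)<\eta$, and put $a=\lfloor\{d/(8m)\}^{1/m}\rfloor$. Let $B$ be $1/a$ times the adjacency matrix of an $a$-regular graph on $2N$ vertices. By Friedman's theorem, we may assume that all eigenvalues of $B$, apart from the eigenvalue one on the constant vector, have absolute value at most $2/\sqrt a$.

Because $z(1)=0$,
$$\|K\otimes z(B)\|\le2C_m(2/\sqrt a)^{m-1}\le C_m'\,d^{-1/2+1/(2m)}.$$
Choose $d_0(\eta)$ so that, for $d\ge d_0(\eta)$, we have $a\ge3$, $2/\sqrt a\le x_m$, and the last bound is at most $d^{-1/2+\eta}/4$. It is then at most $r/4$.

With $c(B)=\sum_jc_j\otimes B^j$, define
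$$\Omega_0=\begin{pmatrix}I+\tau^2h(B)&\tau c(B)^\top\\ \tau c(B)&I-K\otimes z(B)\end{pmatrix},$$
where the first block corresponds to $Z$. For a small constant $\tau\in(0,1/2]$, we have $\|\Omega_0-I\|\le r/2$.

A polynomial of degree at most $m$ in $B$ has at most $2a^m$ nonzero entries per row. Each row of $\Omega_0$ therefore has at most $2(3m+1)a^m+1\le d$ nonzero entries, including the diagonal.

Diagonalizing $B$ shows that the marginal precision matrix of $Z$ is $I-\tau^2f(B)$. Choose $L$ of order $\log N$ with $C_m2^{-L}\le N^{-2}$. By Lemma 1, $f(B)$ equals one on the constant vector and has norm at most $N^{-2}$ on its orthogonal complement. Inverting gives the proposition with $\mu=\tau^2/(1-\tau^2)$ and $\dim H\le2NmL$. ∎

### A.2 | Proof of Theorem 1(I)

*Step 1: the models.* Take $(Z,H)$ from Proposition 1, and split $Z=(W,T)$ into two vectors of length $N$. Let $v\in\{-1,1\}^N$, let $\sigma$ be a permutation of $\{1,\ldots,N\}$, and put
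$$U_i=\theta v_iT_{\sigma(i)}+\sqrt{1-\theta^2}\,e_i,\qquad i=1,\ldots,N.$$
Here the $e_i$ are independent standard normal variables, independent of $(Z,H)$, and
$$\theta^2=\frac{c_0}{1+n_1/N+n_2/\log N}$$
for a small constant $c_0\le1/12$.

The genes are $(W,U)$ and the regulators are $(T,H)$. Take $N=\lfloor cp\rfloor$ with $c$ small enough that these fit within $p$ genes and $q$ regulators. This is possible by Condition 2. Fill the remaining positions with independent standard normal variables.

Compared with $\theta=0$, the precision matrix gains one edge at each $T_i$ and each $U_i$, and changes by $\theta/(1-\theta)$ in norm. For small $c_0$, all these models belong to $\mathcal G(d,r)$.

*Step 2: separation.* There is a set $\mathcal V\subset\{-1,1\}^N$ with $\log|\mathcal V|\ge N/8$ and pairwise Hamming distances at least $N/4$ (Massart, 2007, Lemma 4.7). Let $P$ be the signed permutation matrix defined by $(PT)_i=v_iT_{\sigma(i)}$. Then
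$$\operatorname{Cov}(U,W)=\frac{\theta\mu}{2N}v\mathbf 1^\top+\theta PE_{TW}.$$
For distinct $v,v'\in\mathcal V$, we have $\|(v-v')\mathbf 1^\top\|\ge N$. The gene covariance matrices therefore differ in norm by at least $\theta(|\mu|/2-2N^{-2})$, whatever the two permutations. For large $N$,
$$\|\widetilde\Omega_{v,\sigma}-\widetilde\Omega_{v',\sigma'}\|\ge(1-r)^2|\mu|\theta/4.\tag{4}$$

From now on, let $v$ be uniform on $\mathcal V$ and let $\sigma$ be an independent uniform permutation. The samples are independent given $(v,\sigma)$, so the mutual information satisfies
$$\mathcal I(v;D_1,D_2)\le\mathcal I(v,\sigma;D_1)+\mathcal I(v;D_2).\tag{5}$$
We bound each term by comparison with the model $\theta=0$.

*Step 3: information in $D_1$.* Write $V=\operatorname{Cov}(Z)$, so that $\|V-I\|_F\le1$ for large $N$. The covariance of $W$ does not depend on $\theta$, and
$$\operatorname{Cov}(U,W)=\theta PV_{TW},\qquad\operatorname{Cov}(U)=I+\theta^2P(V_{TT}-I)P^\top.$$
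The squared Frobenius distance from the gene covariance matrix at $\theta=0$ is thus at most $3\theta^2$. For centered Gaussian laws with eigenvalues in a fixed compact subset of $(0,\infty)$, the Kullback–Leibler divergence is at most a constant times this squared distance. Hence
$$\mathcal I(v,\sigma;D_1)\le Cn_1\theta^2\le Cc_0N.\tag{6}$$

*Step 4: information in $D_2$.* Let
$$\phi_t(x,y)=(1-t^2)^{-1/2}\exp\Big\{\frac{2txy-t^2(x^2+y^2)}{2(1-t^2)}\Big\}$$
be the Mehler kernel. With respect to the standard normal measure, composing $\phi_s$ and $\phi_t$ gives $\phi_{st}$, and $\phi_t(x,x)$ integrates to $1/(1-t)$.

For one subject, the likelihood ratio against $\theta=0$ is $\prod_i\phi_\theta(U_i,v_iT_{\sigma(i)})$. Fix $v$, and let $\mathcal L_v$ be the likelihood ratio of $D_2$ averaged over $\sigma$. Square it and integrate out $U$. The signs cancel because $\phi_t(-x,-y)=\phi_t(x,y)$. This yields
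$$E_0\mathcal L_v^2=E_\sigma\,g(\sigma)^{n_2},\qquad g(\sigma)=E\prod_{i=1}^N\phi_{\theta^2}(T_i,T_{\sigma(i)}).$$

If $T$ had covariance $I$, each cycle of $\sigma$ of length $k$ would contribute a factor $(1-\theta^{2k})^{-1}\le e^{2\theta^2}$ to $g(\sigma)$. To handle the actual covariance, let $\Pi$ be the permutation matrix of $\sigma$, and put
$$G=\frac{\theta^2(\Pi+\Pi^\top)-2\theta^4I}{1-\theta^4},\qquad V_s=I+s(V_{TT}-I),\quad0\le s\le1.$$
When $T$ has covariance $V_s$, the expectation defining $g(\sigma)$ equals
$$(1-\theta^4)^{-N/2}\det(I-V_sG)^{-1/2}.$$
We have $\|G\|\le3\theta^2$ and $\|V_sG\|\le1/2$. The trace norm of $V_{TT}-I$ is at most $|\mu|/2+1/N\le1$. So the logarithmic derivative in $s$ is at most
$$\tfrac12\big|\operatorname{tr}\{(I-V_sG)^{-1}(V_{TT}-I)G\}\big|\le3\theta^2.$$
It follows that $g(\sigma)\le\exp\{3\theta^2+2\theta^2\operatorname{cyc}(\sigma)\}$, where $\operatorname{cyc}(\sigma)$ is the number of cycles.

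For a uniform permutation and $x\ge1$,
$$Ex^{\operatorname{cyc}(\sigma)}=\prod_{j=1}^N\Big(1+\frac{x-1}{j}\Big)\le e^{x(1+\log N)}.$$
Since $n_2\theta^2\le(\log N)/4$, we may take $x=\sqrt N$. Therefore
$$\mathcal I(v;D_2)\le\max_v\log E_0\mathcal L_v^2\le\tfrac34\log N+\sqrt N(1+\log N).\tag{7}$$

*Step 5: conclusion.* By (5)–(7), the total information is at most $N/32$ when $c_0$ is small and $N$ is large. Fano's inequality shows that every rule for identifying $v$ fails with probability at least $1/2$.

An estimate of $\widetilde\Omega$ whose error is below half the separation in (4) identifies $v$. Hence $\mathcal R(n_1,n_2)\ge c\theta$. Since $N$ is of order $p$, this is the stated bound. For Remark 2, take $N$ of order $\min\{p,q/\log q\}$ instead. ∎

### A.3 | Proof of Theorem 1(II)

The estimate $I$ has error at most $r$.

If $n_1\ge p$, then $E\|S_1-\Sigma_{YY}\|\le C\sqrt{p/n_1}$ (Vershynin, 2018, Theorem 4.7.1). The inverse of the unassisted estimate is within $2\|S_1-\Sigma_{YY}\|$ of $\Sigma_{YY}$. Its risk is therefore at most $C\sqrt{p/n_1}$.

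Suppose that $n_2\ge\log p$, and put $\lambda=\|S_2-\Sigma\|_{\max}$. Bernstein's inequality, a union bound and Condition 2 give $E\lambda\le C\sqrt{\log p/n_2}$. By definition, $\|\widehat\Omega^{-1}-\Sigma\|_{\max}\le2\lambda$. The rows of $\Omega$ and $\widehat\Omega$ have $\ell_1$ norm at most $2\sqrt{d+1}$, so
$$\|\widehat\Omega-\Omega\|_{\max}=\|\widehat\Omega(\Sigma-\widehat\Omega^{-1})\Omega\|_{\max}\le8(d+1)\lambda.$$
The difference is symmetric and has at most $2d+1$ nonzero entries per row. Its spectral norm is thus at most $C\lambda$, and the Lipschitz property of (1) gives the same bound for the assisted estimate.

The combined estimate attains the smallest of these three rates, which is of the stated order. ∎

### A.4 | Proof of Theorem 2

Let $O$ be the set of observed variables and $H$ its complement. Put $\Lambda=(\Sigma_{OO})^{-1}$. It suffices to estimate $\Lambda$, because $\widetilde\Omega$ is a Schur complement of $\Lambda$.

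*Step 1: sparse approximation.* On $[-r,r]$ we have the Chebyshev expansion
$$\frac1{1-x}=\frac1{\sqrt{1-r^2}}\Big\{1+2\sum_{j\ge1}\rho^jT_j(x/r)\Big\}.$$
Truncate it at degree $\ell$ and evaluate it at $I-\Omega_{HH}$. Substitute the result for $\Omega_{HH}^{-1}$ in $\Lambda=\Omega_{OO}-\Omega_{OH}\Omega_{HH}^{-1}\Omega_{HO}$. This gives a symmetric matrix $\Lambda_\ell$ with $\|\Lambda-\Lambda_\ell\|\le C_1\rho^\ell$.

For a variable $u$, let $N_j(u)$ count the vertices at distance $j$ from $u$ in the graph induced on $H\cup\{u\}$. Row $u$ of $\Lambda_\ell$ has at most $(d+1)\sum_{j=0}^{\ell+1}N_j(u)$ nonzero entries.

For $s\ge1$, let $\mathcal C(s)$ be the set of symmetric matrices $\Lambda$ with $\|\Lambda-I\|\le r$ that have the following property. For every $\ell\ge0$, they lie within $C_1\rho^\ell$ of a symmetric matrix with at most $sb^\ell$ nonzero entries per row.

In part (I), $N_j(u)\le d(d-1)^{j-1}$ for $j\ge1$. Thus $\Lambda\in\mathcal C(s)$ with $b=d-1$ and a constant $s$.

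In part (II), breadth-first exploration shows that $(N_j(u))_{j\ge1}$ is dominated by the generation sizes of a branching process with $d$ ancestors and offspring $\xi\sim\operatorname{Binomial}(d-1,1-\alpha)$. Choose $b'$ with $E\xi<b'<b$, and choose $t_0>0$ such that $\log Ee^{t\xi}\le b't$ on $[0,t_0]$.

For one ancestor, let $R_k$ be the sum of the sizes of generations $j=0,\ldots,k$, weighted by $b^{-j}$. Then $R_{k+1}$ has the law of $1+b^{-1}\sum_{i\le\xi}R_k^{(i)}$, with independent copies $R_k^{(i)}$. Put $\beta=(1-b'/b)^{-1}$. Since $1+b'\beta/b=\beta$, induction gives
$$\log Ee^{tR_k}\le\beta t\qquad\text{for all }k\text{ and }0\le t\le t_0/\beta.$$
By monotone convergence, Markov's inequality and a union bound, with probability at least $1-1/(p+q)$,
$$\max_u\sum_{j\ge0}N_j(u)b^{-j}\le C\log(p+q).$$
On this event, $\Lambda\in\mathcal C(s)$ with $s=C\log(p+q)$.

*Step 2: stability.* Suppose that $b\rho^2<1$, that $\Lambda,\Lambda'\in\mathcal C(s)$, and that $\|\Lambda^{-1}-\Lambda'^{-1}\|_{\max}\le\lambda$. We claim that
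$$\|\Lambda-\Lambda'\|\le Cs^2\lambda^{\gamma(b)}.\tag{8}$$
We may assume that $0<\lambda<1$.

Write $\Lambda=\Lambda_0+\sum_\ell(\Lambda_{\ell+1}-\Lambda_\ell)$, and apply the Cauchy–Schwarz inequality to each row of each term. The rows of $\Lambda$ have $\ell_1$ norm at most $C\sqrt s\sum_\ell(\rho\sqrt b)^\ell\le C\sqrt s$. The same holds for $\Lambda'$. Thus $D=\Lambda-\Lambda'$ satisfies $\|D\|_{\max}\le Cs\lambda$.

Put $D_\ell=\Lambda_\ell-\Lambda'_\ell$. It has at most $2sb^\ell$ nonzero entries per row, and each row of $D-D_\ell$ has Euclidean norm at most $2C_1\rho^\ell$. Sum absolute values over the support of a row of $D_\ell$. Since $D_\ell$ is symmetric, this gives
$$\|D_\ell\|\le2sb^\ell\|D\|_{\max}+2C_1\sqrt{2sb^\ell}\,\rho^\ell.$$
Consequently, $\|D\|\le Cs^2\{b^\ell\lambda+(\rho\sqrt b)^\ell\}$. Taking $\ell=\lfloor\log(1/\lambda)/\log(\sqrt b/\rho)\rfloor$ proves (8).

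*Step 3: estimation.* Let $S$ be the sample second-moment matrix of the observed variables. Choose a member of the compact set $\mathcal C(s)$ whose inverse is closest to $S$ in $\|\cdot\|_{\max}$. Whenever $\Lambda\in\mathcal C(s)$, inequality (8) applies with $\lambda=2\|S-\Sigma_{OO}\|_{\max}$.

In part (I), $E\lambda\le C\sqrt{\log p/n_1}$, and Jensen's inequality completes the proof. In part (II), Bernstein's inequality gives $\lambda\le C\sqrt{\log(p+q)/n}$ with probability at least $1-1/(p+q)$. ∎

### A.5 | Proofs of Remarks 3 and 4

For Remark 3, take two marginal precision matrices $\Lambda,\Lambda'$ of the genes whose inverses differ entrywise by at most $\lambda$. The approximation in Step 1 of A.4 holds with $b=d-1$ for every $r<1$. In $\Lambda-\Lambda'=\Lambda(\Lambda'^{-1}-\Lambda^{-1})\Lambda'$, replace the outer factors by $\Lambda_\ell$ and $\Lambda_\ell'$. Their rows have $\ell_1$ norm at most $Cb^{\ell/2}$, so
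$$\|\Lambda-\Lambda'\|_{\max}\le C(b^\ell\lambda+\rho^\ell).$$
The minimum over $\ell$ tends to zero with $\lambda$. The minimum-distance estimate is therefore consistent.

For Remark 4, first let $w<1$. Expand $\Sigma$ as a Neumann series in the matrix of partial correlations. The terms of order at most $\ell$ have at most $Cd^\ell$ nonzero entries per row, and the remainder has absolute row sums at most $Cw^\ell$. Two gene covariance matrices from this subclass that differ entrywise by at most $\lambda$ thus differ in norm by at most $C(d^\ell\lambda+w^\ell)$. Consistency follows as before.

Now let $w>1$. Start from the models of A.2 under Condition 1(a). To each coordinate of $(W,U,T,H)$, attach a new regulator equal to that coordinate plus independent normal noise of variance $1/t$. This changes neither the target nor the information in the data, and raises degrees by at most one.

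The new edge has partial correlation below one, and the remaining absolute partial correlations in any row sum to at most $C/t$. Choose a constant $t$ with $1+C/t\le w$. The condition number remains bounded. After a common rescaling, and a reduction of $N$ by a constant factor, the models lie in the required subclass of some $\mathcal G(d,r)$. The lower bound of A.2 and the upper bound of A.3 both apply. ∎
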